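# THE WIDTH THAT TWO-LAYER ReLU NETWORKS NEED AT VANISHING INITIALISATION IS UNCOMPUTABLE, EVEN ON LINEARLY SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

We consider two-layer ReLU networks trained by gradient flow on the cross-entropy loss, from a random balanced initialisation whose scale tends to zero at each fixed width. On orthogonally separable data, such networks are known to learn an explicit classifier that does not depend on the width. We show that arbitrarily close to this class of data, what a wide network learns is uncomputable. To every Turing machine we associate a non-generic, linearly separable dataset of fixed size, dimension and margin. If the machine halts, all sufficiently wide networks reach zero loss with high probability. If it does not halt within $p$ steps, and $p$ exceeds a constant, then with high probability a network of width $p$ ends up failing on one of the examples. It is therefore undecidable whether overparameterisation makes training succeed, and no computable function of the data bounds the width required.

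The proof shows that a network can use up its neurons one at a time, each executing one step of a computation whose state is shared by the others.

## 1 INTRODUCTION

A theory of inductive bias should tell us, given a dataset, which function a network will learn. For ReLU networks with small initialisation there is a natural plan for obtaining one. Early in training, neurons gather in a few directions that depend only on the data (Maennel et al., 2018). Once the network is wide enough to populate these directions, further neurons should be redundant, and it should remain to analyse a small system.

Phuong & Lampert (2021) carried out this plan for *orthogonally separable* data, where examples are positively correlated within a class and non-positively correlated across classes. The network then reduces to two max-margin neurons, whatever its width. They observed that linear separability is not enough for their argument, because ReLU neurons can get stuck, and they hoped for extensions to richer data. Later work has treated several other special classes.[^1] The basic question has remained open: on which linearly separable datasets does a wide ReLU network learn the training data, and how wide must it be?

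We show that at vanishing initialisation neither part has a computable answer. Specifically, we

- construct datasets on which a randomly initialised network of width $p$ executes order $p$ steps of a prescribed discrete process,
- prove that it is undecidable whether wide networks fit a given dataset, even if its size, dimension and margin are fixed and it violates orthogonal separability by an arbitrarily small amount,
- deduce that the width needed, when some width suffices, has no computable bound.

The construction chooses only the data. Time is continuous, the architecture is standard, and the initial weights are random. Its main mechanism is that neurons which share an early-phase direction remain distinguishable, and can be made to leave that direction in sequence.

[^1]: Section 5 discusses related work.

## 2 SETTING AND ASSUMPTIONS

We use the learning scenario of Phuong & Lampert (2021), with data $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$.

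**Nearly orthogonally separable data.** A dataset is *$\varepsilon$-orthogonally separable* if $y_iy_l\,\mathbf x_i^\top\mathbf x_l\ge-\varepsilon\|\mathbf x_i\|\|\mathbf x_l\|$ for all $i,l$. It has *margin* $\mu$ if some unit vector $\mathbf u$ satisfies $y_i\mathbf u^\top\mathbf x_i\ge\mu$ for all $i$.

**Network and loss.** With $\rho(u)=\max\{u,0\}$, let

$$f(\mathbf x)=\sum_{j=1}^pa_j\rho(\mathbf w_j^\top\mathbf x),\qquad \ell(\boldsymbol\theta)=\sum_{i=1}^n\log\big(1+e^{-y_if(\mathbf x_i)}\big).$$

**Gradient flow.** A *trajectory* is an absolutely continuous solution of $\dot{\boldsymbol\theta}\in-\partial\ell(\boldsymbol\theta)$, where $\partial$ is the Clarke subdifferential. Trajectories need not be unique, and our statements cover all of them.

**Vanishing balanced initialisation.** The *seed* consists of $p$ independent uniformly random unit vectors and $p$ independent fair signs. Multiplying them by $\lambda>0$ gives the $\mathbf w_j(0)$ and $a_j(0)$.

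**Outcomes.** For a given seed, the network *fits* the data if, for all sufficiently small $\lambda$, every trajectory has $\ell\to0$. It *misses* a positive example $\mathbf x$ if, for all sufficiently small $\lambda$, every trajectory has $f(\mathbf x)\le0$ from some time onwards.

## 3 MAIN RESULT

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $n,d,p_0$ and $\mu>0$, and an algorithm that maps each Turing machine $\mathsf M$ to a dataset of $n$ rational examples in $\mathbb R^d$, with the following properties. The inputs have norm at most $2$, and the dataset has margin $\mu$ and is $\varepsilon$-orthogonally separable. In the setting of Section 2:*

*(a) If $p\ge p_0$ and $\mathsf M$ does not halt within $p$ steps, then with probability at least $1-\varepsilon$ the width-$p$ network misses a designated positive example.*

*(b) If $\mathsf M$ halts, then for every sufficiently large $p$, with probability at least $1-\varepsilon$ the width-$p$ network fits the data.*

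Width thus acts as a budget of running time. The label that the trained network assigns to a fixed point can be the same over an enormous range of widths, and then change.

**Corollary 1.** *Fix $\varepsilon<1/2$. Call a dataset from Theorem 1 learnable if all sufficiently wide networks fit it with probability at least $1/2$. No algorithm decides whether such a dataset is learnable. No computable function $P$ has the property that every learnable dataset is fitted with probability at least $1/2$ at all widths $p\ge P(\mathbf X,\mathbf y)$.*

Indeed, the dataset is learnable exactly when $\mathsf M$ halts. Given $P$, we could decide this by running $\mathsf M$ for $\max\{P,p_0\}$ steps.

### 3.1 Discussion of assumptions

The restrictions on the data strengthen the theorem. Size, dimension, norms and margin are the quantities in which width requirements are usually expressed, and all are bounded here independently of the machine.

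The order of limits matters. As in Phuong & Lampert (2021), $\lambda$ is small after the width and the seed have been fixed. We make no claim about $p\to\infty$ at fixed $\lambda$, or about discrete steps.

The datasets are not generic: they contain repeated examples, antipodal pairs and exact cancellations. The theorem therefore leaves room for a characterisation that holds for almost all datasets. Finally, the two outcomes it distinguishes are fitting and missing. It does not compare two classifiers that both fit the data.

## 4 PROOF SKETCH

We reduce halting to a discrete process, build a dataset that executes the process, and read off the result late in training. The lemmas are proved in Appendix B.

### 4.1 Greedy runs

**Definition 1.** Let $\mathcal K$ be a finite set of *instructions* containing $\mathsf{start}$ and $\mathsf{halt}$, and let $\mathbf Q\in\mathbb R^{\mathcal K\times\mathcal K}$. A *greedy run* with steps $h_1,h_2,\ldots>0$ is a finite sequence with

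$$k_1=\mathsf{start},\qquad k_i\in\arg\max_k\sum_{s<i}Q_{kk_s}h_s\quad(i\ge2),$$

which does not continue after a $\mathsf{halt}$. The steps are *$C$-regular* if $h_i/h_1\le C\big(\sum_{s<i}h_s/h_1\big)^{0.9}$ for $i\ge2$.

**Lemma 1.** *There is a fixed $\mathcal K$ such that, for every $C$, one can compute from $\mathsf M$ a rational $\mathbf Q\in[1,2]^{\mathcal K\times\mathcal K}$ with the following properties. Its $\mathsf{halt}$ column is constant and its $\mathsf{start}$ column has distinct entries. For every greedy run with $C$-regular steps:*

- *if $\mathsf M$ does not halt within $p$ steps, then $\mathsf{halt}$ is not among the first $p$ instructions;*
- *if $\mathsf M$ halts, then $\sum_ih_i/h_1$ is bounded by a constant depending only on $\mathsf M$ and $C$.*

### 4.2 The dataset

Name the standard basis vectors as follows:

- $\mathbf b,\mathbf e_T,\mathbf e_B,\mathbf e_F,\mathbf e_R$, an unused vector $\mathbf e_\varnothing$, and $\mathbf e_k,\mathbf e_k'$ for $k\in\mathcal K$;
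- the *chain* $\mathbf z_1,\dots,\mathbf z_4$;
- the *registers* $\mathbf r_0,\mathbf r_*$, and $\mathbf r_k$ for $k\in\mathcal K$.

Chain vectors and registers are called *channels*. Let $\eta>0$ be a small rational number, and set

$$\mathcal V=\{\mathbf b+\mathbf z_1\}\cup\{\mathbf z_{l+1}-\mathbf z_l:l\le3\}\cup\{\mathbf r-\mathbf z_1:\mathbf r\text{ a register}\},$$

$\omega=1+\eta^6|\mathcal V|$ and $Q_{k*}=2|\mathcal K|+1-\sum_lQ_{kl}$. Define

$$
\begin{aligned}
\boldsymbol\xi_B&=\mathbf e_B-\eta\,\mathbf e_T-\eta^3\mathbf e_F,\\
\boldsymbol\xi_F&=\mathbf e_F-2\eta^3\mathbf e_T+(\eta^6/\omega)\,\mathbf b+\eta^5\textstyle\sum_{\text{channels}}\mathbf z,\\
\boldsymbol\xi_R&=\mathbf e_R+\eta^2\mathbf e_F+\eta^3\textstyle\sum_k(\mathbf e_k-\mathbf e_k')+\eta^7(\mathbf r_0-\mathbf r_{\mathsf{halt}}-\mathbf z_4),\\
\boldsymbol\xi_k&=\mathbf e_k+\eta^2\big(\mathbf e_F+\mathbf e_k'-\textstyle\sum_{l\ne k}\mathbf e_l\big)+\eta^6\big(\sum_lQ_{kl}\mathbf r_l+Q_{k*}\mathbf r_*+\mathbf z_4+\mathbb 1\{k\ne\mathsf{start}\}\mathbf z_3\big),\\
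\boldsymbol\xi_k'&=\mathbf e_k'+\eta^2\mathbf e_F+\eta^5(2\mathbf r_*-\mathbf r_k).
\end{aligned}
$$

| Example | Input | Label |
|---|---|---|
| carriers | $\pm2\mathbf b$ | $\pm1$ |
| bus, for $\mathbf v\in\mathcal V$, $s\in\{-1,1\}$ | $\pm\eta^6(\mathbf b+s\eta^3\mathbf v)$ | $\pm1$ |
| wall, for each channel $\mathbf z$ | $\eta^4\mathbf z$ | $-1$ |
| target | $\eta^3\mathbf e_T$ | $+1$ |
| blocker | $\eta\boldsymbol\xi_B$ | $+1$ |
| release | $\eta\boldsymbol\xi_R$ | $+1$ |
| reader $k$ and writer $k$ | $\eta\boldsymbol\xi_k$ and $\eta\boldsymbol\xi_k'$ | $+1$ |
| finisher, $K$ copies | $\boldsymbol\xi_F/K$ | $+1$ |

Here $K$ is forty times the number of other examples. The target is the designated example of Theorem 1. The release, readers, writers and finisher are called *triggers*.

From now on weights are measured in units of $\lambda$, so that $f(\mathbf x)=\lambda^2\sum_ja_j\rho(\mathbf w_j^\top\mathbf x)$. A neuron is *positive* or *negative* according to the sign of $a_j$. An example is *on* for it if $\mathbf w_j^\top\mathbf x>0$, and *off* if $\mathbf w_j^\top\mathbf x<0$. We write $g_i=1/(1+e^{y_if(\mathbf x_i)})$. Constants in expressions $O(\eta^s)$ depend only on $\mathcal K$. The notation $o(1)$ refers to $\lambda\to0$ with the data and the seed fixed.

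### 4.3 Three kinds of neurons

The *reference curve* of a positive neuron starts at its seed direction and follows the dynamics with every $g_i=1/2$ and the triggers deleted:

$$\frac{\dot{\mathbf w}}{\|\mathbf w\|}=\omega\mathbf b+\frac12\Big(\mathbb 1\{\mathbf w^\top\mathbf e_T>0\}\eta^3\mathbf e_T+\mathbb 1\{\mathbf w^\top\boldsymbol\xi_B>0\}\eta\boldsymbol\xi_B-\eta^4\sum_{\mathbf z}\mathbb 1\{\mathbf w^\top\mathbf z>0\}\mathbf z\Big).\tag{1}$$

The neuron is *spent* unless all triggers are off along this whole curve. A neuron that is not spent is *ballast* if its blocker is on, and *fuel* otherwise. A fuel neuron has the target on, since otherwise the carrier would switch on its finisher. With the target on, their effects on the finisher cancel exactly.

**Lemma 2.** *For almost every seed there is a time $t_0$, independent of $\lambda$, at which the following holds for small $\lambda$. Every neuron has $\operatorname{sign}(a_j)\mathbf w_j^\top\mathbf b\ge|a_j|/2$. Spent neurons have all triggers on and all channel coordinates zero. Fuel and ballast neurons are within $o(1)$ of the final straight piece of their reference curves, with all triggers off and all channel coordinates non-positive. Spent and ballast neurons have the target off.*

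The norms of fuel neurons, ballast neurons, and spent neurons with the blocker on then grow at exponential rates $\omega_f,\omega_b,\omega_s$. These are the lengths of the respective vectors $\dot{\mathbf w}/\|\mathbf w\|$ at $g_i=1/2$. They do not depend on $\mathbf Q$, and

$$1<\omega_f<\omega_b=1+O(\eta),\qquad\omega_s=\sqrt5/2+O(\eta).$$

Spent neurons with the blocker off grow at a rate below $\omega_s$. Put

$$\beta=\omega_f+6\omega_b+2\omega_s,\qquad\alpha=(3\omega_f+4\omega_s)/\beta=0.809\ldots+O(\eta).$$

For a fuel neuron with reference curve $\mathbf w(t)$, define

$$A=\lim_{t\to\infty}e^{-\omega_ft}\|\mathbf w(t)\|,\qquad D=-\lim_{t\to\infty}\mathbf w(t)^\top\boldsymbol\xi_R,\qquad\zeta=D/A,\qquad H=A^2\zeta^\alpha.$$

Number the fuel neurons $1,2,\dots$ by increasing $\zeta$. Call a seed *rich* if it has a ballast neuron and a spent neuron with the blocker on, and if each example $i$ is initially on for some neuron of sign $y_i$.

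**Lemma 3.** *There are $C,c,p_0>0$, depending on $\eta$ and $\varepsilon$ but not on $\mathbf Q$, such that for $p\ge p_0$ the following holds with probability at least $1-\varepsilon$. The seed is rich, the sequence $(H_i)$ is $C$-regular, and $\sum_iH_i\ge cpH_1$.*

### 4.4 One neuron, one step

The bus passes small signals between neurons. The signal at the end of the chain slowly raises the release coordinate of every fuel neuron, so they reach the release in order of $\zeta$.

A released neuron *fires*. Its readers compete, and the winner is the greedy choice $k$ for the current register contents. Writer $k$ then produces a short pulse, which the bus adds to register $k$ of every waiting neuron. The finisher ends the pulse by pressing all channels against their walls, and it switches off the target. A $\mathsf{halt}$ pulse lowers the release coordinate so far that no further neuron fires.

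**Lemma 4.** *For small $\eta$ there are constants $\kappa_k\in[\kappa_-,\kappa_+]$, with $\kappa_\pm>0$ independent of $\mathbf Q$, such that the following holds for almost every rich seed and all small $\lambda$. There is a unique greedy run with steps $h_i=\kappa_{k_i}H_i$ that continues until $\mathsf{halt}$ or until the fuel neurons are exhausted. At some time $T$, the finisher has output $4$ and every other example has $y_if(\mathbf x_i)\ge-1/2$. At that time, the target is off for the fuel neurons used in the run, and on for the remaining ones.*

### 4.5 Proof of Theorem 1

*Proof of Theorem 1.* Choose $\eta$ small, take $C,c,p_0$ from Lemma 3, and apply Lemma 1 with regularity constant $C(\kappa_+/\kappa_-)^2$. With probability at least $1-\varepsilon$, Lemmas 3 and 4 apply, and the run of Lemma 4 has regular steps.

The vector with entry $-1$ on the channels and $+1$ elsewhere separates the data, with a margin bounded below independently of $\mathbf Q$. Say that two examples *conflict* if $y_iy_l\mathbf x_i^\top\mathbf x_l<0$. Every conflicting pair has cosine $O(\eta)$ in absolute value, so the data is $\varepsilon$-orthogonally separable.

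(a) There are at most $p$ fuel neurons, so by Lemma 1 the run uses all of them. At time $T$ the target is therefore off for every positive neuron. It stays off forever, because every other example has $y_i\mathbf x_i^\top\mathbf e_T\le0$. The network misses it.

(b) For large $p$, Lemmas 1 and 3 show that the run leaves a fuel neuron unused. We check the hypothesis of Lemma A.3 for each example. Note that $y_if(\mathbf x_i)\le1$ implies $g_i\ge1/4$.

For $i$ other than the target and the finisher, the sum of $|\mathbf x_i^\top\mathbf x_l|$ over conflicting $l$ is $O(\eta)\|\mathbf x_i\|^2$. Indeed, it is zero for carriers, $O(\eta^{13})$ for the bus, $O(\eta^9)$ for walls, and $O(\eta^4)$ for the rest. The example's own term in (2) therefore dominates. The same holds for the $K$ finisher copies taken together. By richness, the hypothesis holds for these examples from time $0$.

For the target we start at time $T$. There $\ell\le Ke^{-4}+K/40<K/20$. Since $\ell$ is non-increasing and $g_i$ is at most the loss of example $i$, the finisher has $g_F<1/20$ forever after. A positive neuron with the target on has the blocker off. While the target's output is at most $1$, such a neuron therefore satisfies

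$$\dot{\mathbf w}^\top\mathbf e_T\ge a\eta^3(g_T-2g_F)>0.$$

Lemma A.3 now gives $\ell\to0$. $\square$

## 5 RELATED WORK

The closest work is Phuong & Lampert (2021). Their result was sharpened by Lyu et al. (2021), Wang & Pilanci (2022) and Min et al. (2024), and extended to several classes by Min et al. (2025). Boursier et al. (2022) and Town et al. (2026) treat regression on orthogonal inputs. Our reference curve is the early-phase flow of Maennel et al. (2018), and the argument that the target stays off is the sign argument of Phuong & Lampert's Lemma B.1.

Other training regimes do have explicit guarantees. Polylogarithmic width suffices at standard initialisation under a margin condition (Ji & Telgarsky, 2020). Leaky ReLU networks fit linearly separable data, whereas narrow ReLU networks may fail (Brutzkus et al., 2018). Under smoothness and convergence assumptions, infinitely wide networks maximise a margin (Chizat & Bach, 2020). On the negative side, Boursier & Flammarion (2025) give a regression dataset on which small initialisation fails however large the width. Theorem 1 shows that, for classification, datasets with this behaviour cannot be recognised.

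Computation has been embedded in training before. Chatziafratis et al. (2019) simulate polynomial space by online gradient descent on ordered data. Abbe & Sandon (2020) and Welper (2020) emulate algorithms using specially designed networks and initial weights. These results use discrete updates. We know of no earlier undecidability result for gradient flow on a standard network from random initialisation.

Greedy runs are a form of fictitious play (Brown, 1951), and Andrade et al. (2023) prove Turing completeness of a related game dynamics. The counters in Lemma 1 follow Minsky (1967). Their encoding is in the spirit of piecewise-constant-derivative systems (Asarin et al., 1995) and of the programming language The Waterfall Model, due to ais523.

## 6 CONCLUSION

At vanishing initialisation, it is undecidable whether wide two-layer ReLU networks fit a linearly separable dataset, even one that is nearly orthogonally separable. Neurons that have aligned in direction can still act separately, and their number can serve as running time. A computable theory of what such networks learn must therefore restrict the data or bound the initialisation scale from below. Whether genericity of the data is a sufficient restriction remains open.

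## A BASIC LEMMAS

**Lemma A.1.** *Along a trajectory, $|a_j|=\|\mathbf w_j\|$, the sign of $a_j$ is constant, and for almost all $t$,*

$$\dot a_j=\sum_iy_ig_i\,\rho(\mathbf w_j^\top\mathbf x_i),\qquad\dot{\mathbf w}_j=a_j\sum_iy_ig_i\sigma_{ij}\mathbf x_i,\qquad\dot\ell=-\|\dot{\boldsymbol\theta}\|^2.\tag{2}$$

*Here $\boldsymbol\theta$ denotes the unscaled weights, and $\sigma_{ij}\in[0,1]$ equals $1$ if $i$ is on and $0$ if it is off. For antipodal inputs, the two values of $\sigma$ sum to $1$.*

*Proof.* The first two formulas and the constraints on $\sigma$ hold away from the activation boundaries, and are preserved by limits and convex combinations. The third follows from the chain rule for definable locally Lipschitz functions (Davis et al., 2020). The formulas show that $a_j^2-\|\mathbf w_j\|^2$ is constant. They then give $|\dot a_j|\le|a_j|\sum_i\|\mathbf x_i\|$, so $a_j$ never vanishes. $\square$

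We call $\dot{\mathbf w}^\top\boldsymbol\xi/|a|$ the *speed* of the coordinate $\mathbf w^\top\boldsymbol\xi$.

**Lemma A.2.** *Suppose $\dot{\mathbf w}=\|\mathbf w\|(\mathbf v+\mathbf e(t))$ for $t\ge t_0$, where $\mathbf v\ne\mathbf 0$ is fixed, $\int\|\mathbf e\|=o(1)$ and $\mathbf w(t_0)$ is bounded. Let $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$ and $\phi=\|\mathbf w\|+\mathbf w^\top\hat{\mathbf v}$. As $t\to\infty$ and $\lambda\to0$,*

$$\mathbf w(t)=e^{\|\mathbf v\|(t-t_0)}\big(\phi(t_0)\hat{\mathbf v}/2+o(1)\big).$$

*Proof.* We have $\|\mathbf w\|=O(e^{\|\mathbf v\|t})$ and $\dot\phi=\|\mathbf v\|\phi+O(\|\mathbf e\|\|\mathbf w\|)$. The component of $\mathbf w$ orthogonal to $\mathbf v$ is $O(1)+o(e^{\|\mathbf v\|t})$, and so is the negative part of $\mathbf w^\top\hat{\mathbf v}$. $\square$

**Lemma A.3.** *Let the data be linearly separable. Suppose that each example $i$ has a time $T_i$ with two properties. At $T_i$ it is on for some neuron of sign $y_i$. Afterwards, whenever $y_if(\mathbf x_i)\le1$, the coordinate $\mathbf w_j^\top\mathbf x_i$ is non-decreasing for every neuron of sign $y_i$ for which it is on. Then $\ell\to0$.*

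*Proof.* Constants here may depend on $\lambda$. Let $W_i=\sum a_j^2$ over the neurons of sign $y_i$ for which $i$ is on. Projecting (2) onto a separator gives $\|\dot{\boldsymbol\theta}\|^2\ge cg_i^2W_i$, so $\int g_i^2W_i<\infty$.

Where $y_if(\mathbf x_i)\ge1$, we have $W_i\ge c$. Now take a maximal interval after $T_i$ on which $y_if(\mathbf x_i)<1$. At its start $W_i\ge c$. Within it, the example stays on for the same neurons, and their norms decay at most at a bounded exponential rate. The interval thus contributes at least $c\min\{1,\text{length}\}$ to the integral. It cannot be unbounded, since $|a_j|\ge\mathbf w_j^\top\mathbf x_i/\|\mathbf x_i\|$ would keep $W_i$ bounded below.

Hence $\{t:g_i>\delta\}$ has finite measure for every $i$ and $\delta>0$. So at some time all $g_i\le\delta$, and monotonicity of $\ell$ finishes the proof. $\square$

We will use the following inner products, where $k\ne l$ and $\boldsymbol\xi$ is any of $\boldsymbol\xi_R,\boldsymbol\xi_k,\boldsymbol\xi_k'$. Each holds up to $O(\eta^4)$:

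$$
\begin{gathered}
\boldsymbol\xi_F^\top\boldsymbol\xi=\eta^2,\quad\boldsymbol\xi_F^\top\boldsymbol\xi_B=-\eta^3,\quad\boldsymbol\xi_R^\top\boldsymbol\xi_k=\eta^3,\quad\boldsymbol\xi_R^\top\boldsymbol\xi_k'=-\eta^3,\\
\boldsymbol\xi_k^\top\boldsymbol\xi_l=-2\eta^2,\quad\boldsymbol\xi_k^\top\boldsymbol\xi_k'=\eta^2,\quad\boldsymbol\xi_k^\top\boldsymbol\xi_l'=0,\quad\boldsymbol\xi_k'^\top\boldsymbol\xi_l'=0.
\end{gathered}\tag{3}
$$

Moreover, $\boldsymbol\xi_B^\top\boldsymbol\xi=-\eta^5$. Since the $\mathsf{halt}$ column of $\mathbf Q$ is constant, $\boldsymbol\xi_R^\top\boldsymbol\xi_k$ is exactly independent of $k$.

**Lemma A.4.** *For a positive neuron, a blocker or target that is off stays off. Suppose further that $g_F\ge1/100$, and that $g_i\in[1/4,3/4]$ for all examples other than the finisher and the carriers. Then:*

1. *A trigger or blocker that is on stays on.*
2. *If any trigger is on, the finisher coordinate rises.*
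3. *If the finisher is on, all trigger coordinates and all negative channel coordinates rise. If also $g_F\ge0.4$, the target coordinate falls.*
4. *Positive channel coordinates fall.*

*All these speeds are bounded away from zero in terms of $\eta$.*

*Proof.* No other example contributes positively to the blocker or the target coordinate. For the rest, we compare the leading term in (2) with the terms opposing it.

In item 1, the example's own term is at least $\eta/4$, against $O(\eta^3)$. In item 2, the trigger contributes at least $\eta^3/5$, against $O(\eta^4)$. In item 3, the finisher contributes about $\eta^2g_F$ to the other triggers, against $O(\eta^3)$, and $\eta^5g_F$ to channels, against $O(\eta^6)$. The target's speed is at most $\eta^3(g_T-2g_F)$. In item 4, the wall contributes at most $-\eta^4/4$, against $O(\eta^5)$. $\square$

In particular, once the finisher is on, every channel coordinate reaches zero and remains exactly zero. We then call the neuron *pinned*.

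## B PROOFS OF MAIN RESULTS

### B.1 Proof of Lemma 1

By Minsky (1967), there is a fixed two-counter machine with the following property. From $\mathsf M$ one can compute $c_0$ such that the machine halts from counter values $(c_0,0)$ exactly when $\mathsf M$ halts, and it takes at least as many steps. Each line either halts, branches on whether a counter is zero, or adds $(\delta_1,\delta_2)\in\{-1,0,1\}^2$ to the counters and jumps. Counters never become negative. By inserting idle lines, we ensure that the two targets of a branch differ and that the flow graph has no cycle of length at most two.

**Instructions.** Give each line $q$ four real-valued *tanks* $U_q,X_q,Y_q,V_q$, and put $G=2^{10}$. Counter values $(c_1,c_2)$ at line $q$ are represented by $X_q/U_q\approx2^{c_1}$ and $Y_q/U_q\approx2^{c_2}$.

An instruction is a reaction. Playing it with step $h$ removes $h$ times its left side and adds $h$ times its right side. An arithmetic line with target $q'$ has the instructions

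$$U_q\to GU_{q'},\qquad X_q\to2^{\delta_1}GX_{q'},\qquad Y_q\to2^{\delta_2}GY_{q'}.$$

A test of the first counter starts with $U_q+\frac32X_q\to V_q$. It continues according to which tank empties first:

$$
\begin{aligned}
U_q\ (\text{non-zero, target }q'):&\quad V_q\to GU_{q'}+\tfrac32X_q,\quad X_q\to GX_{q'},\quad Y_q\to GY_{q'};\\
X_q\ (\text{zero, target }q''):&\quad V_q\to U_q+\tfrac32GX_{q''},\quad U_q\to GU_{q''},\quad Y_q\to GY_{q''}.
\end{aligned}
$$

The second counter is treated symmetrically. Playing the instructions in order, each until a tank empties, executes the machine exactly and multiplies $U$ by $G$ per line.

Between instructions exactly three tanks are non-empty. Call such a triple a *junction*. Each junction has one outgoing instruction, whose *support* is the junction together with the one *new* tank it fills. The instruction $\mathsf{halt}$ changes nothing, and its support consists of the four tanks of the halting line. The lists above and the absence of short cycles give two facts.

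- A junction is contained only in the supports of its incoming and outgoing instructions. An incoming instruction drains its one tank outside the junction at rate $1$ or $3/2$, and fills only tanks of the junction.
- For consecutive junctions $J,J'$, no instruction entering either of them drains the new tank of an instruction leaving either of them.

The instruction $\mathsf{start}$ has empty support and adds $\Lambda(1,2^{c_0},1)$ to the first line's $U,X,Y$. Here $\Lambda=\Lambda_02^{9c_0}$ for a large integer $\Lambda_0$.

Let $\hat Q_{kl}$ be the net amount that a unit step of $l$ adds to the support of $k$. Add distinct rationals in $[0,1)$ to the $\mathsf{start}$ column. Obtain $\mathbf Q$ by applying one increasing affine map to all entries, which does not affect greedy choices. Normalise $h_1=1$. The run then always plays an instruction whose support has total content within $1$ of the maximum.

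**One phase.** Let $k$ lead from $J$ to $J'$, and let $k^+$ leave $J'$. The *phase* of $k$ lasts until $k^+$ is first played. Suppose that at its beginning the tanks outside $J$ have absolute content at most $E$, and that its steps are at most $h$. Put $E'=E+1+2h$. Assume that the represented ratios are correct to $1\%$, and that $E'$ is much smaller than the current value of $U$.

Throughout the phase, all tanks of $J$ or all tanks of $J'$ hold at least $U/10$. A support that omits one of these full tanks cannot be nearly maximal. So only $k$, $k^+$ and instructions entering $J$ or $J'$ can be played.

Compare an incoming instruction with the outgoing instruction of the same junction. Their supports differ in one tank each. The incoming one is therefore played only while the tank it drains outside the junction holds at least $-E-1$. Likewise, $k^+$ is played only once the tank emptied by $k$ holds at most $E+1$.

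Consequently, each instruction other than $k$ is played for a total amount at most $2E'$, and $k$ is played for its ideal amount up to $O(E')$. These bounds maintain the assertion about full tanks, step by step. At the end of the phase, the tanks outside $J'$ have absolute content at most $E'$. The contents of $J'$ are the ideal image of the initial contents of $J$, up to $O(E')$.

**All phases.** A line has at most four phases. Inductively, the total amount played through the $N$-th executed line is $O(Z_N)$, where $Z_N=\Lambda2^{c_0}(2G)^N$. Regularity gives $h=O(Z_N^{0.9})$, and summing over phases gives $E=O(Z_N^{0.9})$. Since $U\approx\Lambda G^N$, this line changes the represented ratios by a relative error

$$O\big(Z_N^{0.9}/(\Lambda G^N)\big)=O\big(\Lambda_0^{-0.1}2^{-N/10}\big).$$

For $\Lambda_0$ large in terms of $C$, these errors sum to less than $1\%$, which closes the induction. The run thus follows the machine, with at least one step per line and a bounded total amount per line. Both claims follow. $\square$

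### B.2 Proof of Lemma 2

On bounded time intervals, $g_i=1/2+O(\lambda^2)$. Each antipodal pair contributes $\mathbf x/2+O(\lambda^2)$ to $\dot{\mathbf w}/a$, where $\mathbf x$ is its positive member. The $\mathbf e_\varnothing$-coordinate is constant and almost surely non-zero, so the clock $s=\int|a|\,dt$ is unbounded. In this clock, $\operatorname{sign}(a)\mathbf w^\top\mathbf b$ grows at rate at least $1-o(1)$, and $|a|$ at rate at most $1.2$. This proves the first claim.

In the same clock, the reference curve is piecewise linear with finitely many pieces. Its increments depend only on the initial sign of the blocker and the initial target and channel coordinates. The trigger vectors are linearly independent on the remaining coordinates. Almost surely, therefore, no trigger coordinate vanishes at a breakpoint, and no two vanish together.

Until a trigger coordinate reaches zero, the true curve follows the reference within $o(1)$ on bounded intervals. Indeed, the blocker keeps its sign, the target switches at most once and transversally, and each channel is held non-positive after reaching its wall. This settles fuel and ballast neurons. In the latter, the blocker switches the target off.

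For a spent neuron, either a trigger is on initially, or the reference reaches a first trigger transversally. In the second case the true curve crosses it too, because the trigger's own term only increases its speed. Lemma A.4 gives the remaining claims within bounded time. $\square$

### B.3 Proof of Lemma 3

Along a fuel reference curve, the norm grows at rate at most $\omega_f$. Hence $A\le1$ and $D\le\zeta$. Also $D\le2$, so $H\le2\min\{\zeta,1\}^\alpha$. The value $D$ is one of finitely many linear forms in the seed direction, each of norm at least $1$. Thus $\mathbb P(\text{fuel},D\le x)\le C_1x$.

Now take directions whose $\mathbf b$- and $\mathbf e_T$-coordinates are positive and whose other coordinates are negative, all of comparable size, except that the $\mathbf e_R$-coordinate ranges over an interval around zero. Their reference curves are straight. They are fuel whenever the release is off, and have $A\ge1/2$ by Lemma A.2. Therefore

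$$\mathbb P(\text{fuel},\,A\ge\tfrac12,\,\zeta<x)\ge c_1x\qquad(0<x\le1).$$

Each kind of neuron required for richness also has probability bounded below. All these constants are uniform in $\mathbf Q$.

Apply Chernoff's bound at $x=2^iC_2/p$ and a union bound. For suitable $C_2,c_2,p_0$, with probability at least $1-\varepsilon$ the seed is rich and:

- for every $x\in[C_2/p,1]$, at least $c_1px/4$ fuel neurons have $A\ge1/2$ and $\zeta<x$;
- every fuel neuron has $D\ge c_2/p$.

The first fuel neuron then has $c_2/p\le\zeta_1\le C_2/p$ and $A_1\ge c_2/C_2$. So $H_1$ is comparable to $p^{-\alpha}$, and every neuron counted in the first item has $H\ge cH_1$. For $i\ge2$, write $u=p\min\{\zeta_i,1\}$. We obtain

$$H_i/H_1\le Cu^\alpha,\qquad\sum_{s<i}H_s/H_1\ge\max\{1,cu\}.$$

Since $\alpha<0.9$, this is regularity. Taking $x=1$ gives the bound on the sum. $\square$

### B.4 Growth of the network

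Fix a rich seed for which Lemma 2 holds. Put

$$L=\log(1/\lambda),\qquad m(t)=\lambda^2e^{2t},\qquad M(t)=\lambda^2e^{\sqrt5t},\qquad B_l(t)=e^tMm^{l-1}.$$

We write $u\lesssim v$ for $u\le\lambda^{-O(\eta)}v$, and $u\simeq v$ if this holds both ways. A positive neuron is *idle* as long as all its triggers have been off. Define the *signals*

$$S_{\mathbf v}=\lambda^2\sum_{j:a_j>0}a_j\mathbf w_j^\top\mathbf v.$$

Let $T$ be the first time at which the finisher has output $4$.

**Lemma B.1.** *We have $T=(2/\sqrt5+O(\eta))L$. On $[t_0,T]$ the following holds.*

- *Lemma A.4 applies, and all outputs other than those of the carriers and the finisher are $O(\eta)$.*
- *A carrier or bus example is on exactly for the neurons whose sign is its label.*
- *Negative neurons have $|a_j|\lesssim e^t$, idle neurons have $a_j\simeq e^t$, and $S_{\mathbf b}\simeq M$.*

*Proof.* Consider the maximal interval from $t_0$, ending by $\min\{T,0.9L\}$, on which

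$$\lambda^2\textstyle\sum_ja_j^2\le\eta^{-1/2}\qquad\text{and}\qquad\operatorname{sign}(a_j)\mathbf w_j^\top\mathbf b\ge\eta|a_j|\ \text{ for all }j.$$

There Lemma A.4 and the second item hold, and the carriers have $g\le1/2$. By (2), negative neurons, and positive neurons whose finisher is not on, grow at rate at most $1+O(\eta)$. They contribute $o(1)$ to every output. All neurons thus grow at rate at most $\sqrt5/2+O(\eta)$.

For a positive neuron with the finisher on, $\dot{\mathbf w}^\top\boldsymbol\xi_F\ge a/200\ge\dot a/400$. Since the finisher's output is at most $4$, it follows that $\lambda^2\sum a_j^2=O(K)$. The carriers' $g$ is therefore bounded below independently of $\eta$, and hence so is $\operatorname{sign}(a_j)\mathbf w_j^\top\mathbf b/|a_j|$. Neither condition defining the interval can fail.

Until time $(2/\sqrt5-O(\eta))L$, every $g_i$ is within a positive power of $\lambda$ of $1/2$, so Lemma A.2 gives the growth rates. The lower bounds persist afterwards because $\mathbf w_j^\top\mathbf b$ increases. A spent neuron's finisher coordinate keeps growing at exponential rate at least $1/400$. The output $4$ is thus reached within a further time $O(\eta)L$, before $0.9L$. $\square$

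By the second item, the bus contributes the same speed to the channels of every positive neuron. It is the channel part of

$$\mathbf F=-\sum_{\mathbf v\in\mathcal V}\gamma_{\mathbf v}(t)S_{\mathbf v}\mathbf v,\tag{4}$$

by the mean value theorem applied to the outputs $\eta^6S_{\mathbf b}\pm\eta^9S_{\mathbf v}$. With $\gamma=\eta^{18}/2$, we have $\gamma_{\mathbf v}\in[\gamma/2,\gamma]$, and $\gamma_{\mathbf v}=\gamma+o(1)$ for $t\le0.88L$. All registers enter the bus in the same way. Hence, for two registers,

$$F_{\mathbf r}-F_{\mathbf r'}=-\tilde\gamma(t)(S_{\mathbf r}-S_{\mathbf r'}),\tag{5}$$

where $\tilde\gamma$ obeys the same estimates. Pinned neurons contribute exactly zero to every channel signal.

### B.5 Signals

Firings will occur at times $t=(\tau+O(\eta))L$, where $\tau=8/(7+\sqrt5)=0.866\ldots$. At such times, the exponents of $\lambda$ are as follows, up to rounding and $O(\eta)$.

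| $M$ | $m$ | $B_1$ | $B_2$ | $MB_2$ | $B_3$ | $B_4$ |
|---|---|---|---|---|---|---|
| $0.063$ | $0.268$ | $-0.803$ | $-0.535$ | $-0.472$ | $-0.268$ | $0$ |

Throughout $[t_0,T]$, we have $m\lesssim\lambda^{0.21}$ and $B_4\lesssim\lambda^{-0.27}$.

A *firing* is the passage of a fuel neuron from idle to pinned. We call it *orderly* if it starts at such a time, overlaps no other firing, lasts $\lesssim M$, and satisfies two bounds:

- one *main* register has $|\mathbf w^\top\mathbf r|/a\lesssim M$;
- the other registers and $\mathbf z_4$ have $|\mathbf w^\top\mathbf z|/a\lesssim mM$, and are zero after a time $\lesssim mM$.

Let $P_{\mathbf z}(t)$ be the firing neuron's contribution to $S_{\mathbf z}$, and let $\Pi_{\mathbf z}(t)=\int_{t_0}^te^s|P_{\mathbf z}|\,ds$. An orderly firing adds $\lesssim MB_2$ to $\Pi$ for its main register. For the other registers and $\mathbf z_4$, it adds only $\lesssim MB_4\le\lambda^{0.06}$.

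**Lemma B.2.** *Suppose that up to time $t\le T$ all ballast neurons are idle and all firings are orderly. For an idle neuron $j$, write $\Delta_j\mathbf v=(\mathbf w_j(t)-\mathbf w_j(t_0))^\top\mathbf v$. Then:*

1. *$\Delta_j\mathbf z_l=-u_l+o(1)$, where $u_l\simeq B_l$. Each register obeys the estimate for $l=2$.*
2. *For registers $\mathbf r,\mathbf r'$, up to an error $o(1)+\lambda^{0.2}O(\Pi_{\mathbf r}+\Pi_{\mathbf r'})$,*
$$\Delta_j(\mathbf r-\mathbf r')=-\int_{t_0}^ta_j\tilde\gamma\,(P_{\mathbf r}-P_{\mathbf r'})\,ds.$$
3. *If $j$ is fuel, $t\to\infty$ and $t\le0.88L$, then*
$$S_{\mathbf b}=(C_0+o(1))\lambda^2e^{2\omega_st},\qquad\Delta_j\mathbf z_4=-(C_4+o(1))A_j\lambda^8e^{\beta t}+o(1).$$
*Here $C_0,C_4$ do not depend on $j$ or $t$, and stay between positive constants as $\lambda\to0$.*
4. *All trigger coordinates of $j$, except possibly the release of a fuel neuron, are negative and bounded away from zero.*

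*Proof.* **Upper bounds.** Let $N_{\mathbf z}=\int_{t_0}^te^s|F_{\mathbf z}|\,ds$. A wall acts only at zero, so an idle neuron has $|\mathbf w^\top\mathbf z|\lesssim1+N_{\mathbf z}$. For $\mathbf z_1,\mathbf z_2,\mathbf z_3$ this also holds during a firing, since triggers push these channels only towards zero. Thus

$$\int_{t_0}^te^s|S_{\mathbf z}|\,ds\lesssim m(1+N_{\mathbf z})+\Pi_{\mathbf z},\tag{6}$$

and the last term can be dropped for those three channels.

Insert (6) into (4) and sum over all channels. Since $m\lesssim\lambda^{0.21}$, the terms $mN_{\mathbf z}$ can be absorbed, and $\sum_{\mathbf z}N_{\mathbf z}\lesssim B_1+o(1)$. Only $F_{\mathbf z_1}$ contains $S_{\mathbf b}$, so the other channels have $N\lesssim B_2+o(1)$. The speeds of $\mathbf z_3,\mathbf z_4$ involve only $\mathbf z_2,\mathbf z_3,\mathbf z_4$, which gives $B_3$ for these two. One more substitution gives $B_4$ for $\mathbf z_4$.

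It follows that a firing adds $\lesssim MB_{l+1}$ to $\Pi_{\mathbf z_l}$ for $l\le3$, with $M$ evaluated at the firing time.

**Item 1.** By these bounds, the bus part of $\Delta_j\mathbf z_l$ equals

$$-\int a_j\gamma_{\mathbf v}S_{\mathbf b}\,ds\quad(l=1),\qquad\int a_j\gamma_{\mathbf v}\,\lambda^2\sum_{i\text{ idle}}a_i\mathbf w_i^\top\mathbf z_{l-1}\,ds\quad(l\ge2),\tag{7}$$

up to $O(\lambda^{0.05}B_l)+o(1)$, where $\mathbf v$ is the corresponding element of $\mathcal V$. The formula for $l=2$ also holds for each register.

All terms in (7) are non-positive. By induction on $l$, using a ballast neuron for the lower bound, their total magnitude is $\simeq B_l$ up to $o(1)$. The bus part is therefore at most $o(1)$ at all times. The wall only removes the excess above zero, so its total contribution is $o(1)$ too.

**Item 2.** Apply the argument for (6) to the difference of the two registers, using (5). The terms from idle neurons again carry a factor $m$. After absorption, they give the stated error.

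**Item 3.** By Lemma A.2, spent neurons with the blocker on dominate $S_{\mathbf b}$. Since $\omega_b>\omega_f$, ballast neurons dominate the sum in (7). The first integration in (7) gives $\lambda^2e^{2\omega_st}$ times the neuron's norm, up to a constant. Each of the next three adds a factor proportional to $\lambda^2e^{2\omega_bt}$. Finally, $a_j=(A_j+o(1))e^{\omega_ft}$.

**Item 4.** For ballast, the blocker gives every trigger a negative speed. For fuel, it suffices to show that the coordinates rise by at most $o(1)$.

Readers have non-negative channel coefficients, so item 1 applies. Writer $k$ changes by $\eta^5(\Delta_j\mathbf r_*-\Delta_j(\mathbf r_k-\mathbf r_*))$. The difference term is $o(1)$ before the first firing, and negligible compared with $B_2$ afterwards.

For the finisher, the channels are covered by item 1. Its remaining speed is

$$-(\eta^6/\omega)\big(\omega-\dot{\mathbf w}^\top\mathbf b/a\big)+2\eta^6\big(\tfrac12-g_T\big).\tag{8}$$

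The first bracket is at least $cS_{\mathbf b}-O(|S_{\mathbf z_1}|)$. The second is $\lesssim m$, since a fired neuron loses the target within bounded time. So (8) is negative once $t$ exceeds $O(\eta)L$. Before that time, its total effect is $\lesssim\lambda^2$. $\square$

### B.6 Proof of Lemma 4

**No ties.** Rotating a seed direction in the plane of $\mathbf e_R$ and $\mathbf e_\varnothing$ leaves $A$ unchanged, and changes $D$ as a non-constant sinusoid. So $\zeta$ and $H$ have no atoms, and the $\zeta_i$ are almost surely distinct.

A difference of two greedy scores is a linear form in the $H_i$. Its coefficient of $H_1$ is non-zero, by the choice of the $\mathsf{start}$ column. There are finitely many possible forms and orderings, and different neurons are independent. Almost surely, then, the run has no ties.

We show by induction that the fuel neurons fire in order, that their firings are orderly, and that the $i$-th has main register $\mathbf r_{k_i}$.

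**Release.** Suppose that $i-1$ neurons have fired, none of them with $\mathsf{halt}$. Lemma B.2 gives $\Delta_j(\mathbf r_0-\mathbf r_{\mathsf{halt}})=o(1)$. Every idle fuel neuron therefore has

$$\mathbf w_j^\top\boldsymbol\xi_R=-D_j+\eta^7(C_4+o(1))A_j\lambda^8e^{\beta t}+o(1).$$

By item 4, the next trigger to reach zero is the release of neuron $i$. It does so at a time $t_i$ with

$$\eta^7C_4\lambda^8e^{\beta t_i}=\zeta_i+o(1).\tag{9}$$

Thus $t_i=(\tau+O(\eta))L$, and consecutive release times differ by an amount bounded away from zero. The crossing is transversal. Indeed, $-F_{\mathbf z_4}\simeq Mm^3\simeq e^{-t_i}$, whereas $|F_{\mathbf r_0}-F_{\mathbf r_{\mathsf{halt}}}|\lesssim me^{-t_i}$.

**Reading.** At $t_i$, the coordinate of reader $k$ in neuron $i$ is a term independent of $k$, plus

$$\eta^6\Big(\sum_lQ_{kl}\,\mathbf w_i^\top(\mathbf r_l-\mathbf r_*)+\mathbb 1\{k\ne\mathsf{start}\}\,\mathbf w_i^\top\mathbf z_3\Big)+O(1).$$

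For $i=1$, the register differences are bounded and $\mathbf w_i^\top\mathbf z_3\to-\infty$, so $\mathsf{start}$ has the largest coordinate. For $i>1$, formula (10) below for the earlier firings shows that the sum equals $\Omega\big(\sum_{s<i}Q_{kk_s}h_s+o(1)\big)$. Here $\Omega\simeq MB_2$, which is much larger than $B_3$. So $k_i$ has the largest coordinate, by a gap of order $\Omega$.

**Writing.** At $t_i$, all reader, writer and register coordinates have magnitude $\lesssim a_imM$. The finisher coordinate has the much larger magnitude $\simeq a_iM$. By (3), the following events occur in order.

The release lowers the writers and raises all readers at exactly the same speed. The only channel that it can bring to a wall is $\mathbf r_0$, which readers do not involve. Within time $\lesssim mM$, reader $k_i$ therefore switches on first. The bus changes the gaps between readers by $o(1)$ in this time.

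Reader $k_i$ makes the speeds of the other readers negative, and switches on writer $k_i$ within time $\lesssim mM$. The other writers keep falling.

The reader pushes $\mathbf z_4$ and all registers except $\mathbf r_0$ towards zero at speed of order $\eta^7$. This exceeds the release's pull, of order $\eta^8$. The release itself pushes $\mathbf r_0$ to zero. The writer pulls $\mathbf r_{k_i}$ away from zero at speed of order $\eta^6$, which exceeds the reader's push. So $\mathbf z_4$ and all registers except $\mathbf r_{k_i}$ vanish within time $\lesssim mM$.

After a time of order $S_{\mathbf b}(t_i)\simeq M$, the finisher switches on. It pins the neuron within a comparable time. This is $o(1)$, so the firing ends before the next release and is orderly. By Lemma A.4, the target is off a bounded time later, well before $T$.

**Size of the pulse.** Rescale time after $t_i$ by $S_{\mathbf b}(t_i)$, and coordinates by $a_i(t_i)S_{\mathbf b}(t_i)$. By (7), (8) and Lemma A.2, the rescaled initial coordinates of $\mathbf z_1$ and the finisher converge to negative constants that depend only on $\eta$. The other channel and trigger coordinates converge to zero. All $g$ converge to $1/2$.

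The limiting motion starts with the release, reader $k_i$ and writer $k_i$ on, and is piecewise linear. Each subsequent switch occurs when a coordinate reaches zero at a speed bounded below, so the rescaled motions converge to it. Consequently,

$$-\int P_{\mathbf r_{k_i}}\,dt=(\kappa_{k_i}+o(1))\,\lambda^2a_i(t_i)^2S_{\mathbf b}(t_i)^2,$$

where the integral is over this firing and $\kappa_k$ is the area of the limiting excursion. The relevant speeds lie between positive constants that depend only on $\eta$, and hence so does $\kappa_k$.

By items 2 and 3 of Lemma B.2, the firing increases $\mathbf w_j^\top(\mathbf r_{k_i}-\mathbf r_*)$, for each idle fuel neuron $j$, by

$$(\gamma C_0^2\kappa_{k_i}+o(1))\,A_jA_i^2\,\lambda^6e^{(3\omega_f+4\omega_s)t_i}.$$

Substituting (9), this is

$$(C_5+o(1))\,A_j\lambda^{6-8\alpha}\,\kappa_{k_i}H_i,\tag{10}$$

where $C_5$ is common to all $i$ and $j$. The other differences $\mathbf r_l-\mathbf r_*$ change by $o(\lambda^{6-8\alpha})$. Since $\lambda^{6-8\alpha}\simeq MB_2$, this is the formula used in the reading step, and the induction is complete.

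**Halting.** If $k_i=\mathsf{halt}$, then (10) lowers the release coordinate of every remaining fuel neuron by at least $\lambda^{-0.46}$. By item 2 of Lemma B.2, this displacement persists up to time $T$, within a factor $1+o(1)$. The chain can raise the coordinate by only $\lesssim\lambda^{-0.27}$ in that period. Together with item 4, this shows that the remaining fuel neurons stay idle until $T$. Their target coordinates only increase, so the target stays on.

The statement about the outputs at time $T$ follows from Lemma B.1. $\square$
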